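\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sd}{\triangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On maximum of Gaussian random fields indexed by planar convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} For white noise indexed by the convex subsets of a convex polygon, in particular of the unit square, we find the tail of the maximum up to a factor $1+o(1)$. It is the normal tail times a power of the level, and it is explicit apart from two universal constants. We then treat fields whose increments are locally those of white noise and whose variance is maximal at one convex body of positive affine perimeter. The loss of variance may be any monotone function of the distance to that body. One variational formula bounds the logarithm of the ratio to the normal tail from both sides, and the bounds match for every power function. Finally, for the limiting Kolmogorov--Smirnov statistic over convex sets, under the uniform distribution on a convex body, we find the second term of the logarithmic tail and show that the extremal set tends to a random ellipse.

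\section{Introduction.}

Kobelkov and Piterbarg \cite{KP}, continuing \cite{HKP}, ask how far the asymptotic theory of Gaussian maxima extends when the variance has a single maximum point and need not be regular there. For fields on $\mathbb{R}^d$ they compare the loss of variance with the loss of correlation and arrive at three cases: stationary-like, transition and Talagrand. For related results see \cite{DHL}, \cite{Nov} and the survey \cite{DHR}. This theory is finite-dimensional, because the Double Sum Method works with cells that have boundedly many neighbours. Yet the first assumption of \cite{KP}, finiteness of Dudley's integral, allows much larger parameter sets. For these one has entropy bounds, and Talagrand's criterion \cite{Tal} for a single point to determine the tail.

The classical example is white noise indexed by planar convex sets. Its pinned version is the limit of the empirical process over convex sets \cite{Bol}. Adler and Samorodnitsky \cite{AS} identified the power of the level in the tail for rectangles and half-planes. Samorodnitsky \cite{Sam} treated the convex subsets of the unit square by entropy methods. We know of no sharp asymptotics in the literature for the square or for the pinned field. Here we study both, and we find what becomes of the three cases of \cite{KP} on this parameter set.

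Let $D\subset\mathbb{R}^2$ be a convex body, and let $\cC(D)$ be the class of its compact convex subsets. With the distance $|A\sd B|$, where $|\cdot|$ is area, this class is compact. For a field $X$ and $\cA\subset\cC(D)$ put
\[
P(\cA;u)=\Pp\Big(\sup_{A\in\cA}X(A)>u\Big).
\]
Let $\Psi$ be the standard normal tail and $W$ the white noise, $\E W(A)W(B)=|A\cap B|$.

Our first result concerns a convex polygon $K$ of unit area with vertices $v_1,\dots,v_r$. Let $T_i$ be the area of the triangle $v_{i-1}v_iv_{i+1}$. There are universal constants $c_*,\theta\in(0,\infty)$ such that
\begin{equation}\label{poly}
\Pp\Big(\max_{A\in\cC(K)}W(A)>u\Big)=(1+o(1))\,\Psi(u)\prod_{i=1}^r c_*\,(T_iu^2)^{\theta},\qquad u\to\infty .
\end{equation}
Thus the correction to the normal tail is a power, although the covering numbers of $\cC(K)$ grow exponentially.

The second result concerns zero mean Gaussian fields $X$ on $\cC(D)$ with variance $\sigma^2(A)$, under the following conditions.

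\begin{condition}\label{C1}
$X$ is a.s. continuous, and $\sigma$ attains its maximum $1$ only at one convex body $K$. Either $K\subset\operatorname{int}D$ (interior maximum) or $K=D$ (boundary maximum).
\end{condition}

\begin{condition}\label{C2}
(Local stationarity.) For $\bar X=X/\sigma$,
\[
\gamma_X(A,B):=\E(\bar X(A)-\bar X(B))^2=(1+o(1))|A\sd B|,\qquad A,B\to K .
\]
\end{condition}

\begin{condition}\label{C3}
$1-\sigma^2(A)=(1+o(1))\varphi(|A\sd K|)$ as $A\to K$, where $\varphi$ is non-decreasing, $\varphi(0)=0$, and $\varphi>0$ elsewhere.
\end{condition}

No further regularity is asked of $\varphi$, and none of $\partial K$. The body enters through its affine perimeter $\Omega=\Omega(K)$, the integral over $\partial K$ of the cube root of the curvature, which exists almost everywhere. For $\Omega>0$, Proposition \ref{Pvar} replaces the Laplace integral of \cite{KP} by a variational formula. For $\varphi(\delta)=b\delta^\beta$ it gives the limit of $P(\cC(D);u)/\Psi(u)$ if $\beta\le1/2$, and the asymptotics of its logarithm if $\beta>1/2$. The Talagrand case ends at $\beta=1/2$, whereas the finite-dimensional rule would suggest $\beta=1$. A new regime fills the gap. The pinned field is treated in Section \ref{Ex}.

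Several tools are borrowed. The passage from a tail to a Laplace transform goes back to Lifshits \cite{Lif}. The functional $Z$ below is the Wills functional, see Vitale \cite{Vit} and Mourtada \cite{Mou}. The contrast between affine perimeter and number of vertices is familiar from random polygons \cite{RS}, and so is the approximation of convex curves by parabolic arcs \cite{Bar}. The insertion of rare local configurations in Lemma \ref{Lins} is in the spirit of Kesten's pattern theorem \cite{Kes}.

Below, $c$ and $C$ are positive constants that may change from line to line.

\section{Homogeneous Gaussian fields}

Let $Y$ be a zero mean Gaussian field on a set $T$, let $\gamma(s,t)=\E(Y(s)-Y(t))^2$, and let $p$ be a function on $T$, called the penalty. Put
\[
Z(T,\gamma,p)=\sup_{T'\subset T\text{ finite}}\E\max_{t\in T'}\exp\big(Y(t)-\tfrac12\E Y(t)^2-p(t)\big).
\]
For a class $\cA$ of plane sets, $Z_u(\cA)$ corresponds to $\gamma=u^2|A\sd B|$ and $p=0$, and $Z(\cA)=Z_1(\cA)$. A function is identified with the region between its graph and the axis, so that $\gamma$ becomes the $L^1$ distance.

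\begin{lemma}\label{LZ}
(a) $Z$ depends only on $\gamma$ and $p$, and it does not decrease when $\gamma$ increases.

(b) $Z$ is subadditive in $T$. If the plane is cut into finitely many parts, then $Z(\cA)$ is at most the product of the functionals of the classes of traces on these parts. Equality holds when the traces can be combined freely. The same is true with penalties that add up over the parts.

(c) If $|A\sd A_0|\le\tau$ for all $A\in\cA$, then $|\log Z(\cA)-\E\sup_{\cA}W(A\sd A_0)|\le\tau/2$.

(d) $\log Z(\cC(F))\le C|F|^{1/3}$ for every convex body $F$.
\end{lemma}

\pf (a) (Compare \cite[Theorem 4.1]{Mou}.) For finite $T$ let $\Phi(y)=(\sum_ie^{\beta y_i})^{1/\beta}$ with $\beta\ge1$. Then $\partial_{ij}\Phi\le0$ for $i\ne j$, and $\sum_j\partial_{ij}\Phi=\partial_i\Phi$. Interpolate linearly between two covariances. By Gaussian integration by parts, the derivative of $\E\Phi(Y-\frac12\E Y^2-p)$ is $-\frac14\sum_{i,j}\dot\gamma_{ij}\E\partial_{ij}\Phi$. Let $\beta\to\infty$.

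Part (b) follows from the independence of the noise on disjoint sets. Part (c) follows from Jensen's inequality and Gaussian concentration.

(d) Let $v=|F|$. By Bronshtein's theorem \cite{Bro} and affine invariance, $\cC(F)$ is covered by $\exp(C(v/\tau)^{1/2})$ balls of radius $\tau$. By (c) and Dudley's bound, each ball has $\log Z\le C(v\tau)^{1/4}+\tau/2$. Take $\tau=v^{1/3}$ if $v\ge1$. If $v<1$, take a single ball of radius $v$. \eop

We next define the analogue of the Pickands constant. Let $\cG(\ell,\tau)$ be the class of functions $g$ that vanish outside $(0,\ell)$, have $\int|g|\le\tau$, and make $g(x)+x^2/2$ convex on $\mathbb{R}$. For a boundary maximum we also require $g\ge0$. So each of the quantities $V,s,m$ below has an interior and a boundary version, and the proofs cover both. Put $V(\ell,\tau)=\log Z(\cG(\ell,\tau))$. An area-preserving linear map turns the constraint $g''\ge-c$ on an interval of length $N$ into the present one, with $\ell=c^{1/3}N$.

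\begin{lemma}\label{Ls}
For $a\in[0,\infty]$ the limit
\[
s(a)=\lim_{\ell\to\infty}V(\ell,a\ell)/\ell=\sup_{\ell}V(\ell,a\ell)/\ell
\]
exists and is finite. The function $s$ is concave and non-decreasing, and $s(a)\to s(\infty)$ as $a\to\infty$. For some $m\in(0,\infty)$,
\begin{equation}\label{sm}
|s(a)-ma^{1/4}|\le a/2,\qquad 0\le a<\infty.
\end{equation}
\end{lemma}

\pf Functions supported on adjacent intervals may be added, so $V$ is superadditive in $(\ell,\tau)$. The graph of $g+x^2/2$ over $[0,\ell]$ lies in $[0,\ell]\times[0,\ell^2/2]$. Hence $V\le C\ell$, and $V(\ell,\tau)=V(\ell,\infty)$ for $\tau\ge\ell^3$. This gives everything except (\ref{sm}).

Let $w(\ell,\tau)$ be the expected supremum of $W$ over $\cG(\ell,\tau)$. It is positive and superadditive, and $|V-w|\le\tau/2$. So $m=\lim w(\ell,\ell)/\ell\in(0,\infty)$. The map $g\mapsto\lambda^2g(\cdot/\lambda)$ gives $w(\lambda\ell,\lambda^3\ell)=\lambda^{3/2}w(\ell,\ell)$. With $\lambda=\sqrt a$ we get $w(\ell,a\ell)/\ell\to ma^{1/4}$. \eop

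Denote by $\kappa$ the interior version of $s(\infty)$, and put
\[
\cB_\delta=\{A\in\cC(D):|A\sd K|\le\delta\},\qquad S_u(\delta)=\Omega\,u^{2/3}\,s\big(u^{4/3}\delta/\Omega\big).
\]
By (\ref{sm}),
\begin{equation}\label{Sm}
|S_u(\delta)-m\Omega^{3/4}u\delta^{1/4}|\le u^2\delta/2 .
\end{equation}

\begin{theorem}\label{Tball}
Let $u\to\infty$ and $\delta\downarrow0$ in an arbitrary way. If $K\subset\operatorname{int}D$ or $K=D$, and $\Omega>0$, then
\[
\log Z_u(\cB_\delta)=(1+o(1))S_u(\delta).
\]
For every convex body $K\subset D$ one has $\limsup u^{-2/3}\log Z_u(\cB_\delta)\le\kappa\,\Omega(K)$.
\end{theorem}

\pf Put $L=u^{2/3}$ and $t=u^{4/3}\delta$. It suffices to consider sequences with $t\to t_0\in[0,\infty]$. In Steps 1--3 we assume $t_0>0$ and show that $L^{-1}\log Z_u(\cB_\delta)\to\Omega s(t_0/\Omega)$.

\emph{Step 1: blocks.} Write $K=\{x\in I_0,\ k_1(x)\le y\le-k_2(x)\}$ with convex $k_1,k_2$. Then $\Omega=\sum_j\int_{I_0}(k_j'')^{1/3}$. Fix $\eps>0$ and a compact interval $I\subset\operatorname{int}I_0$ such that $I_0\setminus I$ has length at most $\eps$.

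As $\delta\to0$, the sets of $\cB_\delta$ tend to $K$ in the Hausdorff metric. So over a neighbourhood of $I$ each of them is described by two convex functions $f_1,f_2$. The distance between traces on $I\times\mathbb{R}$ is the sum of the two $L^1$ distances. Outside this strip the sets lie in two rectangles of area $O(\eps)$, which add $O(\eps^{1/3}L)$ to $\log Z_u$. We treat the two arcs together, drop the index $j$, and put $g=f-k$. All sums below run over both arcs.

By the theorems of Alexandrov, Egorov and Lusin, $I$ contains compact sets $E$ of nearly full length on which $k''$ is continuous and the second order Taylor expansion of $k$ holds uniformly.

Apply the map $(x,y)\mapsto(Lx,L^2y)$. It preserves second derivatives, turns $Z_u$ into $Z$, and turns the radius $\delta$ into $tL$. Divide $LI$ into blocks $J$ of length $N=o(L)$. If $J$ meets $LE$, there is a quadratic $q$, with $q''=c_J$ the value of $k''$ at a common point, such that
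\begin{equation}\label{quad}
|k-q|\le\eta:=N^2\omega(N/L)\quad\text{on }3J,\qquad \omega>0,\quad\omega(0+)=0 .
\end{equation}
Here $3J$ is the concentric interval of triple length. Over these blocks,
\begin{equation}\label{riem}
\sum_Jc_J^{1/3}N=L\Big(\sum\int_E(k'')^{1/3}+o(1)\Big).
\end{equation}

\emph{Step 2: the lower bound.} Choose $E$ so that $k''$ is bounded away from zero on it and the sum of integrals in (\ref{riem}) is close to $\Omega$. Fix $a<t_0/\Omega$. Keep $N$ large but bounded, so that $\eta\to0$.

Take a block meeting $LE$, say $J=[0,N]$, and put $\psi(x)=\eta(x-\frac12)(N-\frac12-x)$. Then $\psi<-\eta$ at the ends of $J$, and $\psi>\eta$ on $[1,N-1]$. Let $h$ vanish outside $(1,N-1)$ and satisfy
\[
h''\ge-(c_J-2\eta),\qquad \int|h|\le a\ell_J,\qquad\text{where } \ell_J=(c_J-2\eta)^{1/3}(N-2).
\]
For a boundary maximum let also $h\ge0$. Put $f=q+\psi+h$ on $[1,N-1]$, and $f=\max(k,q+\psi)$ on the rest of $J$.

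By (\ref{quad}), $f$ is convex, equals $k$ near the ends of $J$, and satisfies $|f-k-h|\le\eta N^2$. Also $f\ge k$ if $h\ge0$. Making these choices independently in all such blocks gives sets of $\cC(D)$ at distance at most $(a\Omega+o(1))L<tL$ from $K$. Distances between these sets are the sums of the distances between the functions $h$. Therefore
\[
\log Z_u(\cB_\delta)\ge\sum_JV(\ell_J,a\ell_J)\ge(s(a)-\eps)\sum_J\ell_J
\]
for large $N$. By (\ref{riem}), $L^{-1}\sum\ell_J$ can be made arbitrarily close to $\Omega$. This proves the lower bound.

\emph{Step 3: the upper bound.} Add $\eps x^2/2$ to $k$ and to all $f$. This does not change $g$, makes $c_J\ge\eps$, and adds $O(\eps^{1/3})$ to the integrals in (\ref{riem}). Let $I\setminus E$ have length at most $\eps'$.

Choose $N\to\infty$ with $N=o(L)$ and $t=o(N^2)$. If $t_0=\infty$, take $N\sim\delta^{1/4}L$. If $t_0<\infty$, let $N$ grow so slowly that $\eta\to0$.

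For every block, and for one more block beyond each end of $LI$, round $\int_J|g|$ up to a multiple $\tau_J$ of $t\sqrt N$. Then $\sum\tau_J\le(1+o(1))tL$. There are $\exp(O(LN^{-1}\log N))=e^{o(L)}$ possible vectors $(\tau_J)$, so we may fix one. By Lemma \ref{LZ}(b) it remains to bound $\sum\log Z_J$, where $Z_J$ is the functional of the traces over $J$.

Let $\tau_J^*$ be the sum of $\tau$ over the three blocks of $3J$, and let $\mu_J$ be the increment of $k'$ over $3J$. Then $\sum\tau_J^*\le4tL$ and $\sum\mu_J\le C_IL$. Every convex function $F$ satisfies, on any interval $J$,
\begin{equation}\label{cvx}
\sup_J|F|\le\frac{C}{\operatorname{length}J}\int_{3J}|F| .
\end{equation}
Apply this to $f$ minus a tangent line of $k$. The graphs over $J$ then lie in a parallelogram of area $C(\tau_J^*+N^2\mu_J)$, so
\begin{equation}\label{crude}
\log Z_J\le C(\tau^*_J+N^2\mu_J)^{1/3}.
\end{equation}
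Call $J$ good if it meets $LE$ and $\tau_J^*\le t^{1/2}N^2$. At most $(2\eps'+o(1))L/N$ blocks are not good. By (\ref{crude}) and H\"older's inequality they contribute at most $C_I'(\eps'+o(1))^{2/3}L$.

On a good block put $h=f-q+\eta$, so that $0\le h-g\le2\eta$. We have $h''\ge-c_J$ and $\int_{3J}|h|=o(N^3)$. For $x\in2J$, apply (\ref{cvx}) to $h+c_J(\cdot-x)^2/2$ on an interval of length $\vartheta N$ about $x$, with $\vartheta$ arbitrarily small. This gives $h=o(N^2)$ on $2J$. Since $h''\ge-c_J$, it follows that $h'=o(N)$ on $J$. Both estimates are uniform in $g$ and $J$.

Fix a small $\vartheta$. Let $\chi$ be a smooth cut-off function supported in $J$ and equal to $1$ outside two end intervals of length $\vartheta N$, with $0\le\chi\le1$, $\chi'=O_\vartheta(N^{-1})$ and $\chi''=O_\vartheta(N^{-2})$. Then
\[
(\chi h)''\ge-c_J-o(1),\qquad \int|\chi h|\le\tau_J+2\eta N,
\]
and $\chi h\ge0$ if $g\ge0$. The end intervals contribute $O(\vartheta N)$ by Lemma \ref{LZ}(d). On the rest of $J$ the difference $\chi h-g$ does not depend on $g$. Hence, with $\ell_J=(c_J^{1/3}+o(1))N$,
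\[
\log Z_J\le V(\ell_J,\tau_J+2\eta N)+O(\vartheta N)\le\ell_J\,s\Big(\frac{\tau_J+2\eta N}{\ell_J}\Big)+O(\vartheta N).
\]
The function $\ell s(\tau/\ell)$ is superadditive and non-decreasing in both variables. So by (\ref{riem}) the good blocks contribute at most
\[
\big(\Omega's(t_0/\Omega')+O(\vartheta)+o(1)\big)L,\qquad\Omega'=\Omega+C\eps^{1/3}.
\]
For $t_0=\infty$ we used only $s\le s(\infty)$. Let $\vartheta$, $\eps'$ and $\eps$ tend to zero in this order.

With the interior version of $s$, this step uses neither the position of $K$ nor $\Omega>0$. Since $\delta$ may be increased so that $t_0=\infty$, it also proves the second assertion.

\emph{Step 4: $t_0=0$.} Put $w(\delta)=\E\sup_{\cB_\delta}W(A\sd K)$. By Lemma \ref{LZ}(c),
\begin{equation}\label{Zw}
|\log Z_u(\cB_\delta)-uw(\delta)|\le u^2\delta/2=t^{3/4}u\delta^{1/4}/2 .
\end{equation}
Take $t$ fixed. The case already proved and (\ref{Sm}) give
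\[
\limsup_{\delta\to0}|\delta^{-1/4}w(\delta)-m\Omega^{3/4}|\le t^{3/4}.
\]
As $t$ is arbitrary,
\begin{equation}\label{width}
w(\delta)\sim m\Omega^{3/4}\delta^{1/4},\qquad\delta\to0 .
\end{equation}
Now (\ref{Sm}), (\ref{Zw}) and (\ref{width}) settle the case $t\to0$. \eop

\section{Non-homogeneous Gaussian fields}

The next two lemmas replace the double sum. The first is a version of the results of \cite{Lif}, with the uniformity that we need.

\begin{lemma}\label{Ltail}
Let $\xi$ be the supremum of a separable Gaussian field, not necessarily centered, which contains a standard normal variable. Suppose that
\[
M(\lambda):=\E e^{\lambda\xi-\lambda^2/2}\le\exp(C_0\lambda^{2/3}),\qquad\lambda\ge1 .
\]
Then $\Pp(\xi>u)=(1+o(1))\Psi(u)M(u)$ as $u\to\infty$, uniformly over all such $\xi$ with a given $C_0$.
\end{lemma}

\pf By Ehrhard's inequality \cite{Ehr}, $\xi$ is distributed as a non-decreasing convex function of a standard normal variable $N$. Write this function as $y+\mu(y)$. Then $\mu$ is convex and non-negative, and $M(\lambda)=\E e^{\lambda\mu(\lambda+N)}$.

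Jensen's inequality gives $\mu(\lambda)\le C_0\lambda^{-1/3}$ for $\lambda\ge1$. By convexity, $\mu$ is non-increasing and has slope $O(u^{-4/3})$ on $[u/2,\infty)$. The part of $M(u)$ with $u+N<u/2$ is at most
\[
e^{C_0u}\Psi(u/2)+e^{(1+C_0)u-u^2/2}=o(1).
\]
Hence $M(u)\sim e^{u\mu(u)}$. On the other hand, $\Pp(\xi>u)=\Psi(y)$ with $y+\mu(y)=u$, and $\Psi(y)/\Psi(u)\sim e^{u\mu(y)}\sim e^{u\mu(u)}$. \eop

\begin{lemma}\label{Lred}
Let $X$ be a.s. continuous, let $\sigma\le1=\sigma(K)$, and let Condition \ref{C2} hold. For every sufficiently small $\delta_0$,
\[
P(\cB_{\delta_0};u)=(1+o(1))\,\Psi(u)\,Z\big(\cB_{\delta_0},\,u^2\gamma_X,\,u^2(1/\sigma-1)\big).
\]
\end{lemma}

\pf The event in question is $\{\xi>u\}$, where $\xi=\max(\bar X-u(1/\sigma-1))$. By Lemma \ref{LZ}(a) and (d), $M(\lambda)\le Z_{2\lambda}(\cC(D))\le\exp(C\lambda^{2/3})$. Apply Lemma \ref{Ltail}. \eop

\section{Gaussian fields with unique maximum point of variance.}

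\subsection{Positive affine perimeter, general loss of variance.}

Put
\[
G_u(c)=\sup_{\delta\ge0}\Big\{c\,S_u(\delta)-\tfrac12u^2\varphi(\delta)\Big\}\ge0 .
\]
Since $S_u\le Cu^{2/3}$, only small $\delta$ matter here when $u$ is large.

\begin{proposition}\label{Pvar}
Let Conditions \ref{C1}--\ref{C3} hold and $\Omega>0$. For every $\eps\in(0,1)$ and all large $u$,
\begin{equation}\label{var}
G_u(1-\eps)-\eps\le\log\frac{P(\cC(D);u)}{\Psi(u)}\le G_u(1+\eps)+\eps .
\end{equation}
\end{proposition}

\pf It is enough to prove (\ref{var}) for small $\eps$, with $C\eps$ in place of $\eps$. Take $\delta_0$ small. By Condition \ref{C1} and the Borell--TIS inequality, the complement of $\cB_{\delta_0}$ contributes $o(\Psi(u))$. By Lemmas \ref{Lred} and \ref{LZ}(a), the ratio in (\ref{var}) lies, up to a factor $1+o(1)$, between $Z^-$ and $Z^+$, where
\[
Z^\pm=Z\big(\cB_{\delta_0},\,(1\pm\eps)^2u^2|A\sd B|,\,p^\pm\big),\qquad p^\pm(A)=\tfrac12(1\mp\eps)u^2\varphi(|A\sd K|).
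\]
By concavity of $s$, multiplying $u$ or $\delta$ by $1\pm\eps$ multiplies $S_u(\delta)$ by $1+O(\eps)$. Restrict $Z^-$ to a single ball $\cB_\delta$ and apply Theorem \ref{Tball}. This gives the lower bound.

For the upper bound put $\delta_j=(1+\eps)^ju^{-3}$, $j\in\mathbb{Z}$, and consider the shells $\delta_j<|A\sd K|\le\delta_{j+1}$. Let $\Gamma=G_u(1+C\eps)$ with $C$ large enough. There are $O(\log u)$ shells with $j\ge0$. By Theorem \ref{Tball}, each of them contributes at most $\exp(\Gamma-\eps S_u(u^{-3}))$ to $Z^+$. Since $S_u(u^{-3})\asymp u^{1/4}$, their sum is $o(e^\Gamma)$.

For $j<0$ let $Y_j$ be the supremum of $(1+\eps)uW(A\sd K)-p^+(A)$ over the $j$-th shell. By (\ref{width}) and (\ref{Sm}), $\E Y_j\le\Gamma$. Also $\operatorname{Var}Y_j\le4u^2\delta_{j+1}$. So $Y=\max(0,\sup_{j<0}Y_j)$ satisfies
\[
\E Y\le\Gamma+\sum_{j<0}2u\delta_{j+1}^{1/2}=\Gamma+o(1).
\]
The variable $Y$ is a supremum of Gaussian variables with variances at most $4/u$. By concentration, $\E e^Y\le e^{\Gamma+o(1)}$. Hence $Z^+\le e^{\Gamma+o(1)}$. \eop

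\subsection{Polygons: the order of magnitude.}

Let $K$ be a convex polygon of unit area with $r$ vertices, and let $X=W$. Dilate $K$ to area $u^2$, keeping the same letter. For $\cA\subset\cC(K)$ put
\[
U(A)=-W(K\setminus A)-|K\setminus A|,\qquad \tilde Z(\cA)=\E\sup_{A\in\cA}e^{U(A)} .
\]
This is the functional $Z$ with the penalty $\frac12|K\setminus A|$. By Lemmas \ref{LZ} and \ref{Ltail}, the probability in (\ref{poly}) is equivalent to $\Psi(u)\tilde Z$, where $\tilde Z=\tilde Z(\cC(K))$.

We begin with one corner. Let $\cT(a,b)$ consist of the regions under convex non-increasing functions $f:(0,\infty)\to[0,b]$ that vanish on $[a,\infty)$. Take half the area of the region as the penalty. The logarithm of the resulting functional depends only on $ab$. Denote it by $F(ab)$. It is non-decreasing, and $0\le F(v)\le Cv^{1/3}$.

\begin{lemma}\label{Lcorner}
There is $\theta\in(0,\infty)$ such that $F(v)=\theta\log v+O(1)$ for $v\ge1$. If $a,b\ge1$ and the penalty is cancelled on a subset of $[0,j]^2$, $j\in\mathbb{N}$, then the functional of $\cT(a,b)$ is at most $e^{Cj^{2/3}}(ab)^\theta$.
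\end{lemma}

\pf Let $a,b\ge1$. The union of a member of $\cT(a,1)$ and a member of $\cT(1,b)$ belongs to $\cT(a,b)$, and the two overlap only in the unit square. Cutting this square off and using Lemma \ref{LZ}, we get $F(ab)\ge F(a)+F(b)-C$.

Conversely, classify $f$ by the least integer $i\ge j$ with $f(i)\le j$. The part of the region to the right of $[0,i]\times[0,j]$ is a translate of a member of $\cT(a,j)$. The part above this rectangle is a translate of a member of $\cT(i,b)$. If $i>j$, the region contains $[j,i-1]\times[0,j]$. So even with the cancelled penalty the functional is at most
\begin{equation}\label{split}
\sum_{i\ge j}\exp\Big(C(ij)^{1/3}-\tfrac12j(i-1-j)_++F(aj)+F(ib)\Big).
\end{equation}
With $j=1$ and $b=2$ this gives $F(2a)\le F(a)+C$, hence $F(ib)\le F(b)+C\log2i$. Using (\ref{split}) again with $j=1$, we get $F(ab)\le F(a)+F(b)+C$. So $F(v)=\theta\log v+O(1)$ with $\theta\ge0$, and (\ref{split}) yields the second assertion.

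For any $n$, the class $\cT(M^n,1)$ contains the triangles with legs $M^i$ and $M^{-i}$, $1\le i\le n$. They have area $1/2$ and become asymptotically disjoint as $M\to\infty$. Hence $F$ is unbounded, and $\theta>0$. \eop

At the vertex $v_i$ consider area-preserving affine coordinates with origin $v_i$ and with the two edges on the positive axes. In such coordinates the edges have lengths $e^x$ and $e^{L_i-x}$, where
\[
L_i=\log(2T_iu^2).
\]
A choice of a vertex and of $x$ is called a \emph{site}. The \emph{$j$-window} of a site is the square $[0,j]^2$ in its coordinates. A collection of sites is \emph{$\Lambda$-separated} if $\Lambda\le x\le L_i-\Lambda$ for each of them, and any two at the same vertex differ by at least $\Lambda$.

\begin{lemma}\label{Lorder}
We have $\tilde Z\asymp u^{2r\theta}$. If both edges have length at least $C_1j$ at a site, where $C_1$ depends only on the shape of $K$, then
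\begin{equation}\label{window}
\tilde Z\big(\{A:|[0,j]^2\setminus A|\ge w\}\big)\le e^{Cj^{2/3}-w/2}\,\tilde Z .
\end{equation}
\end{lemma}

\pf The sets containing all midpoints of edges contribute $\prod_ie^{F(T_iu^2/2)}$. This is the lower bound.

For the upper bound put the origin at the centroid, and let $K_k=(1-k/u^2)K$. Classify $A$ by the least integer $k\ge1$ such that $A$ contains the origin and the midpoints of the edges of $K_k$. If there is no such $k\le u^2/2$, then $A$ misses a point of $K/2$, and $|K\setminus A|\ge cu^2$. These sets contribute at most $\exp(Cu^{2/3}-cu^2)$.

Otherwise cut $K$ into $K_k$ and $r$ trapezoids of area $O(k)$. If $k\ge2$, some midpoint $z$ of an edge of $K_{k-1}$ is not in $A$. Take a half-plane containing $z$ and missing $A$. It contains the parallelogram spanned by one half of that edge and the segment from $z$ to the corresponding midpoint of $K$. So $A$ misses area at least $c(k-1)$ in the trapezoids. The set $K_k\setminus A$ consists of $r$ corner regions. By Lemma \ref{Lcorner}, the $k$-th class contributes at most
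\[
C\exp(Ck^{1/3}-ck)\,u^{2r\theta}.
\]
This is summable in $k$.

Now cancel the penalty in the window and repeat the argument. The window meets the trapezoids in area $O(k/C_1)$, and $j^2=O(u^2/C_1^2)$. So for large $C_1$ at least half of the penalties used above remain. Only one corner of $K_k$ is affected, and Lemma \ref{Lcorner} bounds the effect by $e^{Cj^{2/3}}$. Restoring the penalty gives (\ref{window}). \eop

\subsection{Polygons: the exact asymptotics.}

Fix a small $\rho\in(0,1/2)$ and put $\eps=\rho^{1/3}$. In this subsection the constants in $O(\eps)$ depend only on $r$. The \emph{box} of a site $x$ is $Q_x=[\rho,1]^2$ in its coordinates. For a set $S$ of sites put
\[
H_S=\sup\{U(A):A\supset Q_x\text{ for all }x\in S\},\qquad \tilde Z_S=\E e^{H_S}.
\]
All sites in use will be $\Lambda$-separated, with $\Lambda$ large depending on $\rho$. Given $j$, for large $\Lambda$ the box of one site lies outside the $j$-windows of the others.

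The plan is to show that $\tilde Z_S$ nearly factorizes, and then that the noise itself forces the optimal set to contain some boxes.

We need two arrangements of sites. Either all sites, between two and five, are at one vertex. Or $u$ is large and there are two sites at each vertex, with $x$ bounded for one and $L_i-x$ bounded for the other. Remove from $K$ the convex hull of the boxes and the unit squares of the sites. What remains is one \emph{region} $R$ between each two cyclically consecutive sites. Let $H(R)$ be the supremum of $-W(R\setminus A)-|R\setminus A|$ over the sets $A$ containing the boxes.

\begin{lemma}\label{Lfact}
The region $R$ and the variable $H(R)$ depend only on the two sites that bound $R$. If each event $B_R$ is determined by the noise in $R$, then
\begin{equation}\label{fact}
\E\Big[e^{H_S};\bigcap_RB_R\Big]=(1+O(\eps))\prod_R\E\big[e^{H(R)};B_R\big].
\end{equation}
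\end{lemma}

\pf Call a cap the intersection of $K$ with an open half-plane that misses the boxes. The complement in $K$ of the hull of the boxes is an annulus. At each site, each of the segments $\{1\}\times[0,\rho]$ and $[0,\rho]\times\{1\}$ cuts across this annulus. A cap meeting two regions would therefore meet both segments of some site. But the midpoint of two points taken from these segments lies in the box. So every cap meets at most one region.

Apply this to two consecutive sites alone. A half-plane that meets their region and misses their two boxes then misses all the other boxes. This proves the first assertion.

For $A$ containing the boxes, $K\setminus A$ is a union of caps. Given one such set $A_R$ for each region, remove from $K$, for every $R$, those caps of $K\setminus A_R$ that meet $R$. The result is convex, contains the boxes, and has the same trace on $R$ as $A_R$. So the traces on the regions can be combined freely.

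The rest of $K\setminus A$ lies in $2|S|$ parallelograms of area $\rho$. Condition on the noise in the regions. By Lemma \ref{LZ}(d), the parallelograms contribute a factor at most $e^{C|S|\rho^{1/3}}$. Fixing a set that is optimal on the regions shows that the factor is at least $e^{-|S|\rho}$. \eop

For $h>0$ say that there is a \emph{peak} at $x$ if $W(Q_x)>h$. Let $q$ be the probability of a peak.

\begin{lemma}\label{Lins}
There are $h$, $n$, $\Lambda$ and $c_\rho>0$, independent of $u$, with the following property. Let $S$ be a set of sites, and let $\Gamma_1,\dots,\Gamma_l$ be further groups of $n$ sites each, ordered in any way. Suppose that $|S|+l\le2r$ and that all these sites are $\Lambda$-separated. Then $\tilde Z_S\ge c_\rho\tilde Z$, and
\begin{equation}\label{ins}
\tilde Z_S=(1+O(\eps))\,q^l\sum_{\mathbf x\in\Gamma_1\times\dots\times\Gamma_l}\E\big[e^{H_{S\cup\mathbf x}};N_{\mathbf x}\big].
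\end{equation}
Here $N_{\mathbf x}$ is the event that no site preceding $x_i$ in $\Gamma_i$ has a peak, $i=1,\dots,l$. The parameters can be chosen common to any two polygons.
\end{lemma}

\pf \emph{Step 1: adding one box.} Call $A$ $j$-regular at $x$ if it misses area less than $\rho j/4$ in the $j$-window, $j\ge2$. By (\ref{window}), for $\Lambda\ge\Lambda(j)$ the other sets contribute at most $\eps_j\tilde Z$, where $\eps_j\to0$ as $j\to\infty$.

We claim that if $A$ is regular, then $A'=\operatorname{conv}(A\cup Q_x)$ differs from $A$ only inside the window. Otherwise some half-plane missing $A$ contains a point of $Q_x$ and a point on an outer side of the window. Their midpoint is the centre of a rectangle with sides $j/2$ and $\rho$ lying in the window. The half-plane contains at least half of this rectangle, which contradicts regularity.

Condition on the noise outside the window. The window changes the conditional expectation of $\sup e^{U}$, over any class, by a factor between $e^{-j^2/2}$ and $e^{Cj^{2/3}}$. So for any event $B$ determined by the outside noise,
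\begin{equation}\label{one}
\E[e^{H_S};B]\le C_j\,\E[e^{H_{S\cup\{x\}}};B]+\eps_j\tilde Z .
\end{equation}
Take for $B$ the whole space and use induction on $|S|$, with a larger $j$ at each step. This gives $\tilde Z_S\ge c_\rho\tilde Z$.

\emph{Step 2: each group has a peak.} For $x$ in a group, let $B_x$ be the event that there is no earlier peak in the group. Let $B$ be the event that the group has no peak. The noise in $Q_x$ is independent of the pair $(H_{S\cup\{x\}},B_x)$. So by (\ref{one}),
\[
\tilde Z\ge\sum_x\E[e^{H_S};B_x,\text{ peak at }x]\ge q\sum_x\E[e^{H_{S\cup\{x\}}};B_x]\ge\frac{nq}{C_j}\big(\E[e^{H_S};B]-\eps_j\tilde Z\big).
\]
Hence there is $M$, independent of $h$, such that $\E[e^{H_S};B]\le\eps\tilde Z_S$ whenever $nq\ge M$. We take $n=\lceil M/q\rceil$, so that $nq\le M+1$.

\emph{Step 3: a peak forces its box into the set.} Fix $\mathbf x$, and let $\E'$ denote expectation given peaks at $x_1,\dots,x_l$. We show that, for $h$ and $\Lambda$ large,
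\begin{equation}\label{force}
\E'\big[e^{H_S}-e^{H_{S\cup\mathbf x}}\big]\le\eps(M+1)^{-l}c_\rho\tilde Z .
\end{equation}
On each box, split the noise into its total $w_i=W(Q_{x_i})$, spread uniformly, and an independent remainder. Then $U(A)$ is non-increasing in $w_i$, with slope at least $|Q_{x_i}\setminus A|$ in absolute value.

Fix $\eta>0$. Comparing $w_i>h$ with $w_i\le0$, we see that the sets missing area at least $\eta$ of some box contribute at most $2le^{-\eta h}\tilde Z$ to $\E'e^{H_S}$. Let $\mathcal N$ be the class of the remaining sets. By monotonicity in the $w_i$, it contributes at most $\tilde Z(\mathcal N)$. At a cost of $l\eps_{j'}\tilde Z$ we keep only the sets of $\mathcal N$ that are $j'$-regular at all $x_i$.

Add the boxes to such a set one at a time. Every point of the box is within $C\sqrt\eta$ of the set. So each addition changes the set only in one $j'$-window, and by area $O(j'\sqrt\eta)$. Let $\Delta$ be the modulus of continuity of $U$ on convex subsets of this window at that distance, and let $Y$ be the supremum of the absolute value of the window's contribution to $U$. Conditioning on the outside noise as in Step 1, we find that the relative loss in $\tilde Z(\cdot)$ is at most $e^{j'^2/2}\E[(e^\Delta-1)e^Y]$. This tends to zero with $\eta$, by continuity of $W$ and dominated convergence. Therefore
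\[
\tilde Z(\mathcal N)\le(1+o_\eta(1))\tilde Z_{S\cup\mathbf x}+l\eps_{j'}\tilde Z .
\]
Also $\E'e^{H_{S\cup\mathbf x}}=\tilde Z_{S\cup\mathbf x}\le\tilde Z$. Choosing $j'$, $\eta$, $h$ and $\Lambda$ in this order gives (\ref{force}).

\emph{Step 4.} Decompose $\E e^{H_S}$ according to the first peak in each group. By Step 2 the part omitted is at most $l\eps\tilde Z_S$. Replace $H_S$ by $H_{S\cup\mathbf x}$ in every term. The difference in (\ref{force}) is non-negative, so the total error is at most $(nq)^l\eps(M+1)^{-l}c_\rho\tilde Z\le\eps\tilde Z_S$. The peaks at $\mathbf x$ are now independent of the other factors, and (\ref{ins}) follows.

Each parameter had only to be large or small enough given the preceding ones. So a common choice for two polygons is possible. \eop

\begin{proposition}\label{Ppoly}
Relation (\ref{poly}) holds with $\theta$ from Lemma \ref{Lcorner} and a constant $c_*\in(0,\infty)$ that does not depend on the polygon.
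\end{proposition}

\pf \emph{Regions at a vertex.} Consider two sites at the same vertex, at distance $d$. By affine invariance, $\zeta(d)=\E e^{H(R)}$ for the region between them depends only on $d$ and $\rho$. It is at least $1$ and locally bounded.

Take sites $x_0<x_1<x_2$ at one vertex, with gaps $d,d'\ge\Lambda$. They exist for large $u$. By Lemma \ref{Lfact},
\begin{equation}\label{ratio}
\frac{\tilde Z_{\{x_0,x_1,x_2\}}}{\tilde Z_{\{x_0,x_2\}}}=(1+O(\eps))\frac{\zeta(d)\zeta(d')}{\zeta(d+d')}.
\end{equation}
The left side lies in $[c_\rho,1]$. Hence for some $\theta'$ the function $p(d)=\zeta(d)e^{-\theta'd}$ is bounded away from $0$ and $\infty$ on $[\Lambda,\infty)$.

Colour pairs of multiples of $\Lambda$ by the value of $\log p$ at their difference, rounded to precision $\eps$. By Ramsey's theorem there are $2n+1$ multiples and a number $p_1$ such that $p=(1+O(\eps))p_1$ at all their differences. Translate these points so that the middle one is $x_1$. The $n$ points on each side of $x_1$ form two groups, and we order both towards $x_1$.

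For large $d,d'$ apply (\ref{ins}) with these groups to the numerator and to the denominator in (\ref{ratio}). In the terms indexed by $\mathbf x=(y,z)$, the event $N_{\mathbf x}$ involves only the regions between $x_0,y$ and between $z,x_2$. So by (\ref{fact}) the ratio of corresponding terms is
\[
(1+O(\eps))\frac{\zeta(x_1-y)\zeta(z-x_1)}{\zeta(z-y)}=(1+O(\eps))p_1 .
\]
Thus $p(d)p(d')=(1+O(\eps))\,p_1\,p(d+d')$ for all large $d,d'$. Put $d=d'$ and take upper and lower limits. We obtain
\begin{equation}\label{zeta}
\zeta(d)=(1+O(\eps))\,p_1e^{\theta'd}\qquad\text{for all large }d .
\end{equation}

\emph{Regions along an edge.} At each end of each edge take the group of sites in which this edge has length $e^a$, $a=\Lambda,2\Lambda,\dots,n\Lambda$, ordered by increasing $a$. Apply (\ref{ins}) with $S=\emptyset$ and these $2r$ groups, and then apply (\ref{fact}).

Let $a,b$ be the sites chosen at the ends of an edge. The boxes of the earlier sites lie in the region along this edge. Take area-preserving coordinates in which the edge is $[0,1]\times\{0\}$ and its normal stays vertical. As $u\to\infty$ the adjacent edges become vertical. The region and the boxes therefore converge to bounded figures that depend only on $a,b,\rho,\Lambda$.

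The classes of traces converge too: a set admissible in the limit is approximated by taking its hull with the two boxes and intersecting with $K$. By continuity of $W$ on convex sets and dominated convergence, the factor of this region in (\ref{fact}) tends to a number $\phi(a,b)$. This number is the same for all edges of all polygons.

If $a$ and $b'$ are the sites chosen at $v_i$, the factor of the region between them is $\zeta(L_i-a-b')$. By (\ref{zeta}) the sum in (\ref{ins}) factorizes over the edges. For large $u$,
\[
\tilde Z=(1+O(\eps))\prod_{i=1}^r\bar c\,e^{\theta'L_i},\qquad \bar c=p_1q^2\sum_{a,b}\phi(a,b)e^{-\theta'(a+b)} .
\]
Lemma \ref{Lorder} forces $\theta'=\theta$. So the upper and lower limits of $\tilde Z/\prod_i(T_iu^2)^\theta$ are positive and finite, and both are $(1+O(\eps))(2^\theta\bar c)^r$. They do not depend on $\rho$, hence they coincide.

For two polygons use common parameters. The $r$-th roots of their limits, each with its own $r$, then agree up to a factor $1+O(\eps)$, and hence are equal. \eop

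\subsection{Main result}

\begin{theorem}\label{main}
(i) There are universal constants $c_*,\theta\in(0,\infty)$ such that (\ref{poly}) holds for every convex polygon of unit area.

(ii) Let Conditions \ref{C1}--\ref{C3} hold and $\Omega=\Omega(K)>0$. Take $s$ and $m$ in the interior or the boundary version, according to the position of $K$. Then (\ref{var}) holds. In particular, $\Pi(u)=P(\cC(D);u)/\Psi(u)$ behaves as follows, where the assumptions on $\varphi$ refer to $\delta\to0$.
\begin{itemize}
\item If $\varphi(\delta)=o(\delta)$, then $\log\Pi(u)\sim s(\infty)\,\Omega u^{2/3}$.
\item If $\varphi(\delta)\sim b\delta$ with $b>0$, then $\log\Pi(u)\sim\Omega u^{2/3}\sup_{a\ge0}\{s(a)-ba/2\}$.
\item If $\varphi(\delta)\sim b\delta^\beta$ with $b>0$ and $1/2<\beta<1$, then
\[
\log\Pi(u)\sim\Big(1-\frac1{4\beta}\Big)\left(\frac{m^{4\beta}\Omega^{3\beta}}{2\beta b}\,u^{4\beta-2}\right)^{1/(4\beta-1)} .
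\]
\item If $\varphi(\delta)\sim b\sqrt\delta$ with $b>0$, then $\Pi(u)\to\exp\big(m^2\Omega^{3/2}/(2b)\big)$.
\item If $\varphi(\delta)/\sqrt\delta\to\infty$, then $\Pi(u)\to1$.
\end{itemize}
\end{theorem}

\pf Part (i) is Proposition \ref{Ppoly}, and (\ref{var}) is Proposition \ref{Pvar}. In the first two cases substitute $\delta=a\Omega u^{-4/3}$ in $G_u$. The supremum over $a$ is positive by (\ref{sm}).

In the other cases $\delta=o(\varphi(\delta))$. By (\ref{Sm}) we may replace $S_u(\delta)$ by $m\Omega^{3/4}u\delta^{1/4}$, at the cost of a factor $1+o(1)$ in $\varphi$. It remains to maximize a difference of two powers of $\delta$ and to let $\eps\to0$. The last case follows by comparison with $b\sqrt\delta$ for arbitrarily large $b$. \eop

\section{Examples and discussion.}\label{Ex}

\subsection{Example 1. White noise and prescribed variance.}

For the unit square $T_i=1/2$, and (\ref{poly}) becomes
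\[
\Pp\Big(\max_{A\in\cC([0,1]^2)}W(A)>u\Big)\sim c_*^4\,2^{-4\theta}\,u^{8\theta}\,\Psi(u).
\]

Conditions \ref{C1}--\ref{C3} can be realized with any continuous $\varphi<1$ as in Condition \ref{C3}. Take $X=\sigma X_0$, where $X_0$ has covariance $\exp(-|A\sd B|/2)$ and $\sigma^2(A)=1-\varphi(|A\sd K|)$.

\subsection{Example 2. The Kolmogorov--Smirnov statistic.}

Let $|D|=1$, and let $W^0(A)=W(A)-|A|W(D)$ be the pinned noise. Its variance is maximal on all convex sets of area $1/2$. The area-preserving affine maps act transitively on the ellipses of area $1/2$. Let $\nu$ be the invariant measure on these ellipses, which is unique up to a factor.

\begin{theorem}\label{TKS}
For every convex body $D$ of unit area,
\[
\log\Pp\Big(\max_{A\in\cC(D)}W^0(A)>u\Big)=-2u^2+\big(4\pi^{2/3}\kappa+o(1)\big)u^{2/3},
\]
and the same holds for $|W^0|$. Conditionally on $\max W^0>u$, the maximizing set converges in law to a random ellipse. Its distribution is the normalized restriction of $\nu$ to the ellipses contained in $D$.
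\end{theorem}

\pf Dilate $D$ to area $4$, and consider $X(A)=W(A)-|A|W(D)/4$ at the level $v=2u$. Then $1-\sigma^2(A)=(|A|-2)^2/4$, and Condition \ref{C2} holds at every $K$ of area $2$.

We use two facts from convex geometry. First, $\Omega(K)^3\le8\pi^2|K|$, with equality only for ellipses \cite[Section 10.5]{Sch}. So for $|K|=2$ the largest affine perimeter is $\Omega_0=2^{4/3}\pi^{2/3}$. Second, $D$ contains an ellipse of area at least $\pi|D|/(3\sqrt3)>|D|/2$, see \cite{Ball}.

Take an ellipse $K\subset\operatorname{int}D$ of area $2$. Apply Lemma \ref{Lred}, and restrict the functional to $\cB_\delta$ with $\delta=a\Omega_0v^{-4/3}$. The penalty there is $O(v^2\delta^2)=o(1)$. Theorem \ref{Tball}, with $a\to\infty$, gives
\[
P(\cC(D);v)\ge\Psi(v)\exp\big((\kappa\Omega_0-o(1))v^{2/3}\big).
\]
By Lemma \ref{Lred} and the second assertion of Theorem \ref{Tball}, for any $\eps>0$ every $K$ of area $2$ has a neighbourhood whose excursion probability is at most $\Psi(v)\exp((\kappa\Omega(K)+\eps)v^{2/3})$ for large $v$. Finitely many such neighbourhoods cover the sets of area $2$. Outside them $\sigma$ is bounded away from $1$. Since $\Omega_0v^{2/3}=4\pi^{2/3}u^{2/3}$, this proves the first assertion. The statement for $|W^0|$ follows by symmetry.

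The same covering argument shows that any closed class containing no ellipse of area $2$ has excursion probability $o(P(\cC(D);v))$. So every limit point $\lambda$ of the conditional law of the maximizer is carried by ellipses. Moreover, the event that $X>v$ at two sets at distance at least $\eta$ is negligible for each $\eta>0$. This follows from the Borell--TIS inequality for $X(A)+X(B)$.

Let $\mathcal U$ be a compact family of ellipses of area $2$ in $D$. Let an area-preserving affine map $g$ take all of them into $\operatorname{int}D$. Then $g$ takes a small neighbourhood of $\mathcal U$ into $\cC(D)$, and it preserves the covariance of $X$. By the preceding paragraph, $\lambda(\mathcal U)\le\lambda(g\mathcal U)$.

Hence on the ellipses lying in $\operatorname{int}D$ the measure $\lambda$ is a multiple of $\nu$. For a fixed shape of the ellipse the admissible centres form a convex set, so the ellipses touching $\partial D$ form a $\nu$-null set. Cover it by small compact pieces and move them inside. The same inequality shows that it is $\lambda$-null. This identifies $\lambda$. \eop

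\subsection{On the precision of the results.}

The asymptotics are exact, up to a factor $1+o(1)$, for polygons and in the last two cases of Theorem \ref{main}(ii). In the first three cases and in Theorem \ref{TKS}, only the leading term of the logarithm of the ratio to the normal tail is found. Bodies of zero affine perimeter other than polygons are not covered by Theorem \ref{main}. Like Pickands constants, the quantities $\theta,c_*,m,\kappa$ are defined by limits, and we do not know their values.

\end{document}
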